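# Every Pay-Per-Click Auction Pays the Price of Truthfulness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One ad slot is sold $T$ times to $n$ advertisers whose values change from round to round, and the seller must learn their click-through rates along the way. Devanur and Kakade showed that a truthful auction then loses about $T^{2/3}$ against the Vickrey revenue, whereas learning alone costs about $T^{1/2}$. They called the gap the price of truthfulness.

We show that abandoning truthfulness does not close the gap. Take any finite auction with voluntary participation, with any bidding language, any feedback and any payments. Assume that bidders avoid dominated strategies, or even that they delete such strategies iteratively and break ties as the seller wishes. For $n\ge3$, the worst-case revenue regret is still $\Omega(n^{1/3}T^{2/3})$. Up to logarithmic factors, the same bound holds for two bidders, and it holds for welfare if the auction pays no rebates. The simple explore-then-exploit auction is therefore optimal, up to logarithmic factors, among all these auctions, truthful or not.

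**Keywords:** Pay-per-click, multi-armed bandits, regret, undominated strategies, robust mechanism design.

## 1. INTRODUCTION

A platform that sells clicks must estimate how often each ad will be clicked, and it can do so only by displaying the ad. Bandit algorithms are designed for this task. If advertisers simply reveal their values, such algorithms come within roughly $\sqrt T$ of the revenue of a Vickrey auction that knows the click-through rates (CTRs).

Advertisers who plan ahead may instead bid so as to steer what the platform learns. Devanur and Kakade [10] responded by requiring the auction to be truthful over the whole horizon. They proved that, under a strong form of this requirement, the best regret is of order $T^{2/3}$.

A seller, however, wants revenue, and truthfulness is only a way of securing it. She could tolerate some bid shading. She could also sell exploration separately, offer forward contracts, or ask advertisers to forecast their future values. Any such design would serve her equally well if it earned the revenue however rational bidders chose to play. The revelation principle does not rule this out, since guarantees in undominated strategies can be strictly better than truthful ones [6, 9]. So the result of [10] leaves open whether $T^{2/3}$ is the cost of facing strategic bidders or only the cost of one design rule.

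We prove that it is the cost of facing strategic bidders, for any seller whose guarantee must hold whatever the bidders believe.

### 1.1 Summary

We let the auction be an arbitrary finite game. The seller may also name the set of strategies she expects each bidder to use. The only condition is that every strategy she omits is weakly dominated by one she keeps. This covers dominant strategies, ex post Nash equilibrium, undominated strategies and iterated deletion. Our main theorem is that the revenue regret is $\Omega(n^{1/3}T^{2/3})$ in every case.

The proof rests on a dilemma about a *newcomer*, an advertiser whose CTR is still uncertain. If the auction gives her the benefit of the doubt, she can understate her value and still win, which earns her a rent. If it does not, the established bidder can beat her too cheaply. With regret $R$, a typical newcomer can be sampled only $O(R/n)$ times. Either choice should then cost about $\sqrt{n/R}$ per round, and $R\gtrsim T\sqrt{n/R}$ is the bound we want.

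Without truthfulness there is no payment formula with which to add up these costs. Messages may also reveal what a bidder expects to happen, so the auction can treat short-lived and long-lived newcomers differently. We therefore construct the bad instance by a backtracking recursion. At each step we first build an entire hypothetical future, and then examine how a newcomer who expected that future would be treated now. If she is treated generously, we keep that future and add to her rent. Otherwise we let her act on the forecast, discard the future, and let the established bidder collect his discount.

The argument uses only the bidders' ability to understate their values. It therefore also applies to direct auctions that merely deter underbidding. For the model of [10] with a bid in every round, this proves the conjectured $n^{1/3}$ dependence and extends the lower bound to truthfulness in expectation.

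### 1.2 Related Work

The lower bounds of [10] concern two bidders and scale-invariant auctions that always allocate the slot and are truthful for all, or nearly all, click sequences. Babaioff, Sharma and Slivkins [4] proved analogous bounds for welfare when each advertiser bids once. In that setting, Babaioff, Kleinberg and Slivkins [2] closed the gap using randomized mechanisms that are truthful in expectation.

When values change, Feng, Liaw and Zhou [11] and Zhang and Luo [19] obtain revenue regret $\tilde O(\sqrt T)$ for fixed $n$, using auctions that are truthful within each round. Our bound thus reflects the bidders' foresight and is not a purely statistical limit. Kandasamy et al. [14] prove a $T^{2/3}$ bound for a different goal, in which welfare, revenue and bidder utility must all approach their VCG values. Chen, Feng and Zhao [7] study approximate truthfulness for mechanisms with frozen prices. We know of no earlier bound above $\sqrt{nT}$ for Vickrey revenue alone, or for welfare alone, without an incentive-compatibility assumption.

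Implementation in undominated strategies was studied by Börgers [6] and Jackson [13], and iterated deletion by Abreu and Matsushima [1]. Our notion of a solution follows Shapley's saddles [17] and the algorithmic implementation of Babaioff, Lavi and Pavlov [3]. Chung and Ely [8] justify dominant-strategy auctions by a worst case over beliefs in a static setting.

The closest work in technique is that of Yamashita [18]. He derived envelope inequalities for static mechanisms by following chains of dominating strategies, and Lemma 8 is his argument. We add a way to start such chains in the middle of play (Lemma 7) and the recursion that combines them (Lemma 13). We also use Myerson's virtual values [16].

## 2. THE MODEL

There are $n$ bidders and $T$ rounds, with $2\le n\le T$. Bidder $i$ has a CTR $\rho_i\in[0,1]$, which nobody knows, and a value per click $v_i^t\in[0,1]$, which she learns at the start of round $t$. Her *score* is $\rho_iv_i^t$.

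An *auction* is a finite extensive game with perfect recall and chance moves. It is divided into $T$ rounds, and each information set lies within one round. In a round, arbitrary messages may be exchanged and at most one ad is displayed. A displayed ad $i$ is clicked with probability $\rho_i$, independently of the past. No other chance move depends on $\rho$. Each terminal history specifies a real payment by each bidder. Values affect the game only through the bidders' choices.

A *plan* $q_i=(q_i^1,\dots,q_i^T)$ specifies bidder $i$'s possibly randomized behavior at her information sets in each round. Given $\rho$ and a plan for every bidder, let $x_i^t$ be the probability that $i$ is displayed in round $t$, and let $p_i$ be her expected payment. Her utility is
$$U_i(q_i;v_i)=\rho_i\sum_t v_i^tx_i^t-p_i ,$$
where the notation suppresses $\rho$ and the other plans. Write $\operatorname{smax}$ for the second largest element.

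**Definition 1.** *The revenue regret and the welfare regret are*
$$\mathrm{RevReg}=\sum_t\operatorname{smax}_i\rho_iv_i^t-\sum_ip_i,\qquad \mathrm{WelReg}=\sum_t\max_i\rho_iv_i^t-\sum_{i,t}\rho_iv_i^tx_i^t .$$

Let $V_i=\sum_t(\rho_iv_i^t-\max_{k\ne i}\rho_kv_k^t)^+$ be bidder $i$'s utility in the Vickrey auction. Then
$$\mathrm{RevReg}=\mathrm{WelReg}+\sum_i(U_i-V_i).\tag{1}$$

A *strategy* $s$ maps value sequences to plans without anticipating: if $v$ and $v'$ agree through round $t$, so do $s(v)$ and $s(v')$.

Let $S=(S_1,\dots,S_n)$ be nonempty sets of strategies. A plan of bidder $k$ is *used* if it lies in the closure of $\{s(v):s\in S_k,\ v\in[0,1]^T\}$. For plans $q,r$ of bidder $i$, write $q\succeq_v r$ if $U_i(q;v)\ge U_i(r;v)$ for all $\rho$ and all used plans of the others.

**Definition 2.** *$S$ is a* solution *if, for every bidder $i$ and every strategy $s$ of hers, some $s'\in S_i$ satisfies $s'(v)\succeq_v s(v)$ for all $v$. The revenue or welfare regret of $S$ is the supremum of that regret over all CTRs, all values and all strategies from $S$.*

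An ex post equilibrium, and in particular a dominant-strategy equilibrium, is a solution with one strategy per bidder. The set of all strategies is a solution too.

Deleting all weakly dominated strategies from a solution leaves a solution. Indeed, the strategies form a compact set in the product topology, and those at least as good as a given one form a closed subset. By Zorn's lemma, every strategy lies below a maximal one. The solution contains a strategy at least as good as that one, and this strategy survives the deletion. Hence the undominated strategies form a solution, as do the survivors of any finite number of rounds of deletion. The seller may further choose among equivalent strategies as she likes.

### 2.1 Technical Assumptions

We assume throughout that participation is voluntary: each bidder has a plan under which $p_i\le0$, whatever the CTRs and the other plans. An auction has *no rebates* if $p_i\ge0$ always. We need this only for welfare.

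Finiteness is used only to ensure that plans form a compact metric space on which $x_i^t$ and $p_i$ are continuous. Some restriction of this kind is customary, because in unbounded games a dominated strategy need not be dominated by any undominated one [13]. The size of the game plays no role.

## 3. MAIN RESULTS

We begin with the upper bound, which is essentially that of [10]. We include it to show that it holds for a finite auction and for all undominated play.

**Theorem 3.** *There is an auction with no rebates whose undominated strategies have revenue regret and welfare regret $O(n^{1/3}T^{2/3}\log^{1/3}T)$.*

Our main result is that no auction does substantially better. All implied constants are absolute, and we have not optimized them.

**Theorem 4.** *Every solution of every auction has revenue regret $\Omega(n^{1/3}T^{2/3})$ if $n\ge3$, and $\Omega(T^{2/3}/\log T)$ if $n=2$.*

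The obstruction remains when the seller cares only about efficiency.

**Theorem 5.** *Every solution of every auction with no rebates has welfare regret $\Omega(n^{1/3}T^{2/3}/\log T)$ if $n\ge3$, and $\Omega(T^{2/3}/\log^2T)$ if $n=2$.*

For direct auctions we need neither finiteness nor any protection against overbidding.

**Corollary 6.** *Consider a randomized auction that takes a bid in $[0,1]$ from each bidder in each round. Suppose that, for all CTRs and all bid sequences of the others, bidding the true sequence $v$ has nonnegative expected utility and is at least as good in expectation as bidding any sequence $b\le v$. Then the revenue regret under truthful bidding obeys the bounds of Theorem 4.*

## 4. UPPER BOUND ANALYSIS

Bids are multiples of $1/T$ in $[0,1]$, and bidders receive no feedback. Let $\tau=\lceil(T/n)^{2/3}\ln^{1/3}T\rceil$ and $\gamma=\sqrt{(\ln T)/\tau}$. We may assume $n\tau\le T$, since otherwise the bound is trivial.

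The auction first displays each ad $\tau$ times for free and sets $w_i$ to the empirical CTR plus $\gamma$. In each later round, with probability $1-1/T$, it displays a bidder $i^*$ maximizing $w_ib_i$ and charges her $\operatorname{smax}_i(w_ib_i)/w_{i^*}$ per click. Otherwise it draws a uniformly random bidder and a uniformly random price from $\{(k-\frac12)/T:1\le k\le T\}$. It displays her at that price per click if her bid exceeds it. This is the usual way of making incentives strict (see [12]).

**Proof of Theorem 3.** A bidder who always bids zero pays nothing, and a bid affects only its own round. After exploration, moving a bid into the interval $[\lfloor Tv_i^t\rfloor/T,\lceil Tv_i^t\rceil/T]$ never hurts in the second-price branch. It strictly helps in the other branch when $\rho_i>0$. Undominated strategies therefore bid within $1/T$ of the value.

By Hoeffding's inequality, $\rho_i\le w_i\le\rho_i+2\gamma$ for all $i$, except with probability $2/T$. Suppose these bounds hold. Prices are at most 1, so a second-price round earns at least $\operatorname{smax}_i(w_ib_i)-2\gamma\ge\operatorname{smax}_i(\rho_ib_i)-2\gamma$ in expectation. Likewise $\rho_{i^*}b_{i^*}\ge\max_i\rho_ib_i-2\gamma$. Both regrets are thus at most $n\tau+2\gamma T+O(1)$. □

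## 5. LOWER BOUND

Fix an auction and a solution $S$. Sections 5.1 and 5.2 apply to every $n\ge2$.

### 5.1 Constraints from Dominance

Think of a pair $(v,q)$ as a bidder who expects the values $v$ and intends to follow the plan $q$. We need to be able to change her expectations in the middle of the game without changing what she has already done.

**Lemma 7.** *Each bidder $i$ has a nonempty set of* credible *pairs $(v,q)$ with the following properties.*

*(a) Each credible pair is a limit of pairs $(w,s(w))$ with $s\in S_i$. It satisfies $U_i(q;v)\ge0$ for all $\rho$ and all used plans of the others.*

*(b) If $(v,q)$ is credible and $v'$ agrees with $v$ before round $t$, then there is a credible $(v',q')$ in which $q'$ agrees with $q$ before round $t$.*

*(c) If moreover $v\le v'<1$ in every round, then $q'$ can be chosen with $q'\succeq_{v'}q$.*

**Proof.** Call a strategy $s$ *safe* if $U_i(s(v);v)\ge0$ for all $v$, all $\rho$ and all used plans of the others. A *demand* is a countable set $\Gamma$ of pairs. A strategy $s$ *meets* $\Gamma$ if it is safe and $s(w)\succeq_w r$ for all $(w,r)\in\Gamma$. The strategies meeting $\Gamma$ form a compact set, and we call $\Gamma$ *feasible* if this set is nonempty.

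The empty demand is feasible because participation is voluntary. By Definition 2, every feasible demand is met by a member of $S_i$. For feasible $\Gamma$, put
$$\Pi(\Gamma,v)=\text{closure of }\{s(v):s\in S_i\text{ meets }\Gamma\}.$$
This set is nonempty and shrinks as $\Gamma$ grows. Call $(v,q)$ *firm*, with witness $\Gamma$, if $\Gamma$ is feasible and $q\in\Pi(\Gamma',v)$ for every feasible $\Gamma'\supseteq\Gamma$.

*Step 1: for any feasible $\Gamma$ and any $v$, there is a feasible $\Gamma^*\supseteq\Gamma$ such that $(v,q)$ is firm for all $q\in\Pi(\Gamma^*,v)$.*

Let $O_1,O_2,\dots$ be a countable base for the space of plans, and let $\Gamma_0=\Gamma$. Let $\Gamma_k$ be a feasible extension of $\Gamma_{k-1}$ with $\Pi(\Gamma_k,v)\cap O_k=\emptyset$ if there is one, and let $\Gamma_k=\Gamma_{k-1}$ otherwise. The union $\Gamma^*$ is feasible by compactness.

Suppose that $q\in\Pi(\Gamma^*,v)\setminus\Pi(\Gamma',v)$ for some feasible $\Gamma'\supseteq\Gamma^*$. Some $O_k$ contains $q$ and misses $\Pi(\Gamma',v)$. Then $\Gamma'$ was available at step $k$, so $\Pi(\Gamma_k,v)$ misses $O_k$. This contradicts $q\in\Pi(\Gamma^*,v)$. In particular, firm pairs exist.

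*Step 2: firm pairs satisfy (b).*

Let $(v,q)$ be firm with witness $\Gamma$, and apply Step 1 to $\Gamma$ and $v'$. By firmness, there are $s_k\in S_i$ meeting $\Gamma^*$ with $s_k(v)\to q$. Along a subsequence, $s_k(v')$ converges to some $q'\in\Pi(\Gamma^*,v')$, so $(v',q')$ is firm. Strategies do not anticipate, so $q'$ agrees with $q$ before round $t$.

*Step 3: firm pairs satisfy (c), provided no sequence in $\Gamma$ has the same round-$t$ value as $v'$.*

By compactness, some strategy $s$ meets $\Gamma$ and has $s(v)=q$. Write $w\wedge v$ for the coordinatewise minimum. Define $\tilde s(w)=s(w\wedge v)$ if $w$ agrees with $v'$ through round $t$, and $\tilde s(w)=s(w)$ otherwise.

In the first case $w\wedge v$ equals $w$ before round $t$, so $\tilde s$ does not anticipate. It is safe, because the utility of a fixed plan is nondecreasing in the values. It coincides with $s$ on the sequences in $\Gamma$, and $\tilde s(v')=q$. Hence $\Gamma\cup\{(v',q)\}$ is feasible and is also a witness for $(v,q)$. Step 2 with this witness gives $q'\succeq_{v'}q$.

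*Step 4: define the credible pairs to be the limits of firm pairs.*

Property (a) follows by continuity. For the others, let firm pairs $(v_k,q_k)$ converge to $(v,q)$. For (b), apply Step 2 to the sequence $v_k'$ that equals $v_k$ before round $t$ and $v'$ from then on. For (c), use $\max(v',v_k)$ from round $t$ on, and raise the round-$t$ value by less than $1/k$ to avoid the countably many values excluded in Step 3. This is possible for large $k$ because $v'<1$. In both cases $v_k'\to v'$, and any limit point of the resulting plans is the required $q'$. □

By (a) and continuity, the regret bounds of $S$ hold whenever all bidders use credible pairs.

**Lemma 8.** *Let $\delta>0$. Let $(v,q)$ be credible for bidder $i$, with $v<1$ throughout and $v=a_0$ on a block $B$ of consecutive rounds. For $a=a_0,a_0+\delta,\ldots<1$, let $v_a$ be $v$ with its value on $B$ replaced by $a$. There are credible pairs $(v_a,q_a)$, with $q_{a_0}=q$ and every $q_a$ agreeing with $q$ before $B$, such that*
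$$U_i(q_a;v_a)\ge U_i(q;v)+\delta\rho_i\sum_{a_0\le a'<a}X_i(a')$$
*for all $\rho$ and all used plans of the others. Here $X_i(a')=\sum_{t\in B}x_i^t$ under the plan $q_{a'}$.*

**Proof.** Obtain each pair from the previous one by Lemma 7(c). Then
$$U_i(q_{a+\delta};v_{a+\delta})\ge U_i(q_a;v_{a+\delta})=U_i(q_a;v_a)+\delta\rho_iX_i(a).\qquad□$$

We call this family a *ladder* on $B$, and $(v_a,q_a)$ its *rung* $a$.

### 5.2 Constraints from Low Regret

A profile is *moderate* if all bidders use credible pairs, all values are at most $1/2$, and all CTRs lie in $[1/2,3/4]$. The next definition lets us treat revenue and welfare together.

**Definition 9.** *A number $R>0$ is a* loss bound *if every moderate profile satisfies*
$$U_j-V_j\le R\quad\text{for every }j,\tag{2}$$
$$\sum_t\operatorname{smax}_i\rho_iv_i^t-\sum_{i,t}\rho_iv_i^tx_i^t+U_1+U_2\le R.\tag{3}$$

**Lemma 10.** *Any positive upper bound on the revenue regret of $S$ is a loss bound. If there are no rebates and the welfare regret is at most $W\in(0,T]$, then $W(3+2\ln(T/W))$ is a loss bound.*

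**Proof.** Fix a moderate profile and a bidder $j$. Let $z^t=\max_{k\ne j}\rho_kv_k^t/\rho_j\le3/4$ be the value at which she ties for the top score.

*Revenue.* The left side of (3) is $\mathrm{RevReg}-\sum_{i\ge3}U_i\le\mathrm{RevReg}$. For (2), raise $j$'s values to $\max(v_j,z)$, using Lemma 7(c) with $t=1$. This leaves $V_j$ unchanged and does not lower $U_j$. Every other bidder now has $V_i=0\le U_i$. By (1), the new profile has revenue regret at least the original $U_j-V_j$.

*Welfare.* Keep the other bidders fixed and let $u(\lambda)=\max_rU_j(r;\lambda z)$ for $\lambda\in[0,1]$. This function is convex, and $u(0)\le0$ because there are no rebates. By Definition 2, the maximum is attained by $s(\lambda z)$ for some $s\in S_j$.

Under that plan, $Z(\lambda)=\rho_j\sum_tz^tx_j^t\le T$ is a subgradient of $u$ at $\lambda$, and the welfare regret is at least $(1-\lambda)Z(\lambda)$. Therefore
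$$U_j-V_j\le U_j(q_j;z)\le u(1)\le\int_0^1\min\Big\{T,\frac W{1-\lambda}\Big\}\,d\lambda=W\Big(1+\ln\frac TW\Big).$$
Finally, the left side of (3) is at most $\mathrm{WelReg}+(U_1-V_1)+(U_2-V_2)$. □

It remains to show that every loss bound is large.

### 5.3 Quiet and Contested Blocks

Let $n\ge3$ and let $R$ be a loss bound. Bidders 1 and 2 are *incumbents*, and the other $m=n-2$ bidders are *newcomers*. Set
$$L=\lceil32R/m\rceil,\qquad K=\lfloor T/L\rfloor,\qquad\theta=2^{-11}.$$
Let $\eta$ be the power of two in $(2^{-14}/\sqrt L,\ 2^{-13}/\sqrt L]$, and let $\delta\le\min\{\eta,R/T\}$ be a power of two.

The incumbents have CTR $1/2$. Each newcomer independently has CTR $1/2$ or $1/2+\eta$, with equal probability. We denote these two cases by $-$ and $+$. From now on, an interval of values means the multiples of $\delta$ that it contains. Put
$$I=(\tfrac38,\tfrac12],\qquad I'=(\tfrac38,\tfrac{13}{32}],\qquad Y=(\tfrac{29}{64},\tfrac{30}{64}].$$

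Divide the first $KL$ rounds into $K$ blocks of length $L$. We build a random instance one block at a time. At *stage* $k$, every bidder holds a credible pair whose values are zero after block $k$. The incumbents' pairs are random and independent of $\rho$, while the newcomers' pairs are deterministic.

At stage 0 all values are zero, and such pairs exist by Lemma 7(b). To pass to stage $k$, fix a ladder on block $k$ for each pair that an incumbent may hold at stage $k-1$. Incumbent $i$ moves to a freshly drawn rung $a_i$, in one of two ways.

- **Quiet block.** The draw $(a_1,a_2)$ is uniform on $I\times I$. All newcomers keep their pairs.
- **Contested block.** One newcomer $j$ switches to a credible pair that agrees with her old pair before block $k$, has a value $y\in Y$ on block $k$, and has value zero afterwards. The other newcomers keep their pairs. The draw $(a_1,a_2)$ is uniform on $(y,\frac12]\times I'$. We permit this only if $j$'s expected number of impressions in the block is at most $\eta L/8$.

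The sequence of choices is deterministic. Expectations are over $\rho$, the draws and the play of the game. Later stages never change the distribution of play in earlier blocks.

The second incumbent is there to stop the seller from earning more than the Vickrey revenue in quiet blocks and spending the surplus on exploration.

**Lemma 11.** *At any stage, let $N$ be the expected number of impressions given to newcomers so far, and let $K_c$ be the number of contested blocks so far. Then $N+\eta LK_c\le16R$.*

**Proof.** In a given block, let $X_i(a)$ be incumbent $i$'s expected number of impressions on rung $a$, given $\rho$ and all the other draws. Put $X_i=X_i(a_i)$ and $r_i=\frac\delta2\sum_{a<a_i}X_i(a)$. By Lemmas 7(a) and 8, $U_i$ is at least the sum of $r_i$ over the blocks. So the left side of (3) is at least the sum over the blocks of
$$d=(\text{Vickrey revenue of the block})-(\text{welfare of the block})+r_1+r_2 .$$

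Let $\varphi(a)=2a-\frac12$, which is at least $\frac14$ on $I$. If $a_i$ is uniform on an interval with upper end $\frac12$, exchanging the order of summation gives
$$\mathbb E[a_iX_i-2r_i]\le\mathbb E[\varphi(a_i)X_i].\tag{4}$$
Let $N_B$ be the newcomers' expected number of impressions in the block.

In a quiet block, twice the second highest score is $\min(a_1,a_2)$. For continuous uniform draws, $\min(a_1,a_2)$ and $\max_i\varphi(a_i)$ both have mean $5/12$. Rounding up to the grid therefore gives $\mathbb E\max_i\varphi(a_i)\le\mathbb E\min(a_1,a_2)+2\delta$. Impressions given to newcomers produce no welfare, so (4) yields
$$2\,\mathbb E d\ge L\,\mathbb E\min(a_1,a_2)-\Big(L\,\mathbb E\max_i\varphi(a_i)-\frac{N_B}4\Big)\ge\frac{N_B}4-2\delta L .$$

In a contested block, twice the second highest score is $\min(a_1,2\rho_jy)$. This is always at least $y$, and it equals $y+2\eta y$ when $\rho_j$ is high and $a_1\ge y+\eta$. Since $\frac12-y\ge\frac1{32}$, its mean is at least $y+\eta y(1-32\eta)\ge y+3\eta/8$.

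In such a block we also have $a_2\le\frac{13}{32}\le\varphi(a_1)$, $\mathbb E\varphi(a_1)=y+\delta$ and $2\rho_jy\le\frac12$. Let $X$ be $j$'s expected number of impressions in the block. Using (4) for bidder 1 and $r_2\ge0$,
$$2\,\mathbb E d\ge L\Big(y+\frac{3\eta}8\Big)-\Big(L(y+\delta)-\frac{N_B}4\Big)-\frac X2=\frac{3\eta L}8-\delta L+\frac{N_B}4-\frac X2.\tag{5}$$
As $X\le\eta L/8$, this is at least $(\eta L+N_B)/4-\delta L$.

Summing over the blocks and using (3) gives $2R\ge(N+\eta LK_c)/4-2\delta T$. The lemma follows because $\delta T\le R$. □

Call a newcomer *light* at a stage if her expected number of impressions so far is at most $L$. By Lemma 11, at least half of the newcomers are light at every stage. The auction cannot tell whether a light newcomer's CTR is high or low, in the following sense.

Fix a newcomer $j$ at stage $k-1$, a value $y\in Y$, and a plan that agrees with her current plan before block $k$. Suppose she uses this plan, bidder 1 is on rung $a$, bidder 2 is on a uniform rung in $I$, and the other newcomers keep their pairs. Let $F^\pm(a)$ be the expected fraction of block $k$ that $j$ receives, given her CTR. Define
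$$\xi=\delta\sum_{y<a\le1/2}\big(F^+(a)+F^-(a)\big),\qquad g=\delta\sum_{y+\eta<a\le1/2}F^+(a)+\delta\sum_{y<a\le1/2-\eta}F^-(a).$$
The first quantity will control her impressions in a contested block, and the second will control her rent.

**Lemma 12.** *If $j$ is light, then $\xi\le2g+2\theta\eta$.*

**Proof.** Fix $a$. Consider the joint law of the other CTRs, the other draws and the play through block $k$, in each of the cases $-$ and $+$. The two laws differ only in $j$'s clicks. In case $-$ she has at most $2L+L$ expected impressions. By the chain rule for relative entropy (as in [15, Lemma 15.1]), the divergence is at most
$$3L\cdot\mathrm{kl}(\tfrac12,\tfrac12+\eta)=-\tfrac{3L}2\ln(1-4\eta^2)\le12L\eta^2 .$$
Pinsker's inequality gives $|F^+(a)-F^-(a)|\le\eta\sqrt{6L}\le\theta$.

Exactly $2\eta/\delta$ of the summands $F^\pm(a)$ in $\xi$ are missing from $g$. For each of them, the summand with the same $a$ and the opposite sign is present in $g$ and differs from it by at most $\theta$. □

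### 5.4 The Newcomers' Rent

Lemma 11 limits the number of contested blocks. We now choose the blocks so that the quiet ones are limited too. To do so, we ask what a newcomer would earn if, in the quiet blocks, she were nearly tied with bidder 1.

Her messages may reveal her future values, so those values must not reveal her CTR. For $a\in I$, define
$$f_+(a)=a-\eta,\qquad f_-(a)=\begin{cases}a&\text{if }a\le\frac12-\eta,\\ a-\frac18&\text{otherwise.}\end{cases}$$
Both maps are bijections from $I$ onto $J=(\frac38-\eta,\frac12-\eta]$, and in both cases $\rho_jf_\pm(a)\le a/2$. Thus a newcomer with value $f_\pm(a_1)$ never outscores bidder 1, and her value is uniform on $J$ whatever her CTR.

A *completion* of stage $k$ continues it to stage $K$ by quiet and contested blocks. Let $H$ be the set of its quiet blocks after block $k$. An *alternative* for newcomer $j$ assigns to each $\omega\in J^H$ a credible pair $P_j(\omega)$ such that:

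- $P_j(\omega)$ agrees with her stage-$k$ pair through block $k$;
- its value on each block $h\in H$ is $\omega_h$;
- its values elsewhere are those of her stage-$K$ pair.

The *yield* of the alternative is her expected utility when all other bidders use their stage-$K$ pairs and she uses $P_j(\omega)$ with $\omega_h=f_\pm(a_1^h)$. Here $a_1^h$ is bidder 1's draw in block $h$, and the sign is that of $\rho_j$.

**Lemma 13.** *Every stage has a completion, and an alternative for each newcomer, such that the yields sum to at least $2^{-17}m\eta L|H|$.*

**Proof.** We use backward induction on the stage. At stage $K$, each newcomer's own pair has nonnegative yield.

Given a stage $k-1$, tentatively append a quiet block. The induction hypothesis provides a completion, with quiet blocks $H'$ after block $k$, and alternatives $P_j(\omega)$ for $\omega\in J^{H'}$. Each $P_j(\omega)$ has value zero on block $k$. Build a ladder on block $k$ from it, and call the rungs $P_j(y,\omega)$. For $y\in Y$, let $g_j(y,\omega)$ be the quantity $g$ for the plan of this rung. There are two cases.

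*Case 1: $g_j(y,\omega)\ge\theta\eta$ for every $j$ that is light at stage $k-1$, every $y\in Y$ and every $\omega$.*

Keep the quiet block and its completion. The pairs $P_j(y,\omega)$ with $y\in J$ form an alternative for stage $k-1$. By Lemma 8, its yield is at least the old yield.

To measure the increase, note that $\omega$ is uniform on $J^{H'}$ given $\rho$ and the draws through block $k$. The allocation in block $k$ does not depend on the other bidders' later behavior. Rung $y$ contributes to the sum in Lemma 8 exactly when $y<f_\pm(a_1)$, and for $y\in Y$ these are the ranges of summation in $g$. Each sign has probability $\frac12$, each value of $a_1$ has probability $8\delta$, and $\rho_j\ge\frac12$. So the yield of a light newcomer increases by at least
$$\frac\delta2\cdot L\cdot\frac12\cdot8\sum_{y\in Y}\mathbb E_\omega\, g_j(y,\omega)\ \ge\ \frac{\theta\eta L}{32}.$$
At least $m/2$ newcomers are light. The sum of the yields therefore grows by at least $2^{-17}m\eta L$, as required for one more quiet block.

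*Case 2: $g_j(y,\omega)<\theta\eta$ for some light $j$, some $y\in Y$ and some $\omega$.*

Discard the quiet block and its completion. By Lemma 7(b), some credible pair agrees with $P_j(y,\omega)$ through block $k$ and has value zero afterwards. Use this pair to form a contested block, with the same ladders for the incumbents.

We check that this block is permitted. Lemma 12 gives $\xi\le4\theta\eta$. Each value of $a_1$ now has probability at most $32\delta$, and each value of $a_2$ is at most four times as likely as before. So $j$'s expected number of impressions is at most
$$\tfrac12\cdot32\cdot4\cdot L\xi\le256\,\theta\eta L=\eta L/8 .$$

Apply the induction hypothesis to this new stage $k$. The resulting alternatives are also alternatives for stage $k-1$, with the same set $H$ and the same yields. □

**Proof of Theorems 4 and 5 for $n\ge3$.** Apply Lemma 13 at stage 0. Some newcomer $j$ has yield at least $2^{-17}\eta L(K-K_c)$.

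Every profile occurring in this yield is moderate. In quiet blocks $j$ never outscores bidder 1, and in contested blocks she does so by at most $\eta/2$. Thus $V_j\le\eta LK_c/2\le8R$ by Lemma 11, and (2) bounds the yield by $9R$. Together with Lemma 11, this gives
$$\eta LK\le16R+9\cdot2^{17}R\le2^{21}R .$$

If $L>T$, then $R>T/32$. Otherwise $LK\ge T/2$, and so $T\le2^{36}R\sqrt L$. Since $L\le\max\{1,64R/m\}$, either $R\ge2^{-36}T$ or $R\ge2^{-26}m^{1/3}T^{2/3}$. As $n/3\le m\le T$, every loss bound is $\Omega(n^{1/3}T^{2/3})$. Lemma 10 now gives both theorems. □

## 6. LOWER BOUND FOR TWO BIDDERS

With a single incumbent, a quiet block would let the seller profit from a reserve price. We therefore make every block contested, and show that the newcomer's rent accounts for the impressions she receives.

Let $R$ be a loss bound. Bidder 1 is the incumbent and bidder 2 is the newcomer, with CTRs as in Section 5.3. Keep $\theta$ and $Y$, and set the other parameters as follows:

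- $L=\lceil T^{2/3}\rceil$ and $K=\lfloor T/L\rfloor$;
- $\eta$ is the power of two in $(2^{-27}/\sqrt L,\ 2^{-26}/\sqrt L]$, and $\ell=\log_2(1/(\theta\eta))$;
- $w$ is the largest power of two not exceeding $1/(64(\ell+2))$;
- $\delta\le\min\{\eta,R/T\}$ is a power of two.

Then $w=\Omega(1/\log T)$. Also $\eta(\ell+2)\le2^{-20}$, so $\eta\le2^{-13}w$.

Stages are built from contested blocks, with no second incumbent and no limit on the newcomer's impressions in a block. A stage is *final* if it has $K$ blocks or if the newcomer is no longer light. A completion now runs to the first final stage. Inequality (5) holds as before, and Lemma 12 holds at every stage that is not final. The newcomer's expected number of impressions in a block is
$$X=\frac{L\xi}{2(1/2-y)}\le16L\xi .$$

In a block where her value is $y$, define $f_\pm$ as before, with $\frac18$ replaced by $\frac12-y$. Both maps are then bijections from $(y,\frac12]$ onto $(y-\eta,\frac12-\eta]$. An alternative now has a coordinate $\omega_h$ in this range for each remaining block $h$, and its value on that block is $\max\{y_h,\omega_h\}$. Its yield is defined as before.

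**Lemma 14.** *Every stage has a completion and an alternative with yield at least $\frac w{32}\sum_h(X_h-\eta L/16)$, where $h$ ranges over the remaining blocks.*

**Proof.** We again use backward induction, and the claim is trivial at a final stage. At any other stage, use Lemma 7(b) to choose a *candidate* pair for the newcomer with value $\frac{29}{64}+w$ on the next block.

Given a candidate with parameters $y$ and $\xi$, append the corresponding block and apply the induction hypothesis. From each pair of the resulting alternative, build a ladder on this block, starting at $y$. Then do one of the following.

1. If $\xi\le8\theta\eta$, accept the candidate.
2. Otherwise, suppose some rung $y'\in(y,y+w]$ of one of these ladders has its own parameter $\xi'$ below $\xi/2$. Set that rung's later values to zero by Lemma 7(b), and start again with it as the candidate.
3. If neither applies, accept the candidate.

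Initially $\xi<1$, so there are at most $\ell$ restarts. All the values $y$ and $y'$ examined therefore lie in $Y$.

Once a candidate is accepted, the ladders give an alternative for the present stage, and the yield does not decrease. In the third case, Lemma 12 shows that every rung in $(y,y+w]$ has $g\ge(\xi/2-2\theta\eta)/2\ge\xi/8$. Each value of $a_1$ has probability at least $16\delta$. The calculation in Case 1 of Lemma 13 then shows that the yield increases by at least
$$\frac w2\cdot L\cdot\frac12\cdot16\cdot\frac\xi8=\frac{wL\xi}2 .$$
In both accepting cases, the increase is at least $\frac{wL}2(\xi-8\theta\eta)\ge\frac w{32}(X-\eta L/16)$. □

**Proof of Theorems 4 and 5 for $n=2$.** Apply Lemma 14 at stage 0. Let $T'$ be the number of rounds in the completion, and let $N=\sum_hX_h$.

Under the alternative, the newcomer outscores bidder 1 in block $h$ only if $a_1<y_h+\eta$. This has probability at most $32\eta$, and her lead is then at most $\eta/2$. So $\mathbb EV_2\le16\eta^2T'$. Combining (2), Lemma 14 and $\eta\le2^{-13}w$,
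$$N\le\frac{\eta T'}{16}+\frac{32}w\big(R+16\eta^2T'\big)\le\frac{\eta T'}8+\frac{32R}w .$$
Summing (5) over the blocks, and using (3) with $U_2\ge0$, gives
$$2R\ge\frac{3\eta T'}8-R-\frac N2 .$$
These two inequalities imply $\eta T'\le64R/w$ and $N\le40R/w$.

The last stage is final, so either $N>L$ or $T'\ge T/2$. In both cases $R=\Omega(wT^{2/3})=\Omega(T^{2/3}/\log T)$. Lemma 10 completes the proof. □

**Proof of Corollary 6.** Declare the credible pairs to be those consisting of a sequence $v$ and the plan that bids $v$. By hypothesis, they have nonnegative utility and satisfy parts (b) and (c) of Lemma 7. The regret bound holds for them by definition. The revenue part of Lemma 10 and the constructions in Sections 5 and 6 use no other property of credible pairs, and they do not use finiteness. □

## 7. EXTENSIONS AND OPEN PROBLEMS

Devanur and Kakade asked whether replacing dominant strategies by Nash equilibrium allows smaller regret. Theorem 4 and Corollary 6 rule this out for ex post equilibrium.

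A seller with a correct common prior, independent across bidders, is in a different position. She can run the dynamic pivot mechanism [5]. Its expected revenue is $\sum_iW_{-i}-(n-1)W^*$, where $W^*$ is the Bayes-optimal welfare and $W_{-i}$ is the same quantity without bidder $i$. An upper confidence bound policy shows that each $W_{-i}$ is within $\tilde O(\sqrt{nT})$ of its value under known CTRs. The revenue regret is therefore $\tilde O(n^{3/2}\sqrt T)$ in expectation over the prior. The extra factor $T^{1/6}$ is thus the cost of a guarantee that does not depend on beliefs. It would be useful to know how the regret behaves when the bidders' forecasts are only approximately right.

Our bounds need values that can change unexpectedly. They say nothing about the static bid model of [10], or about bidders who are all known to foresee their values and can report them at the start.

Theorem 5 uses the absence of rebates to turn efficiency into a bound on rents. We do not know whether a seller willing to subsidize bidders can obtain $\tilde O(\sqrt T)$ welfare regret in undominated strategies. We also leave open whether the logarithmic losses for welfare and for two bidders are necessary.
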